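# Differential Privacy Is Undecidable for Output-Distinct Threshold Programs with Boolean Guards

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Differential privacy (DP) is a guarantee about all inputs and all outputs, including very unlikely ones, and mistakes in proving it are easy to miss. The Sparse Vector Technique (SVT) is the standard warning: it only compares noisy queries with a noisy threshold, yet several published variants have unbounded privacy loss [10].

This has prompted a search for classes of programs whose privacy can be decided automatically. Chadha, Sistla and Viswanathan [5] gave a linear-time procedure for SVT-like automata with one stored threshold. With Bhusal [6], they showed that the problem is PSPACE-complete for several thresholds, provided that guards are conjunctions and that all comparisons in a step share one noisy sample. Both results concern **output-distinct** programs, whose output determines the transitions taken.

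Farzan, Li, Nikolov and Nittoor [8] explained the one-threshold theory through **shift couplings**, a proof technique from [2]. They then considered programs with many thresholds, independent noise for each threshold, and guards beyond conjunctions. They reported that their coupling proofs are complete for output-distinct programs with two variables, and conjectured completeness for any number of variables.

We show that no effective proof system is complete for such programs. **For a fixed, large number of variables, privacy of output-distinct programs is undecidable, and the private programs are not recursively enumerable.** The model has independent noise for each variable and arbitrary Boolean guards, and one transition may assign several variables. The result holds for programs that consist of a single loop and reveal only their stopping time. It is even undecidable whether such a program has privacy cost below an absolute constant or has privacy loss growing linearly with its input length.

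Earlier undecidability results for DP use resources that these programs lack. Barthe et al. [1] simulate a counter machine using arithmetic in the program. Chistikov et al. [7] simulate a probabilistic automaton in the hidden control state of a Markov chain, and their problem takes polynomial time when the output determines the path. Our programs do no arithmetic, and their control flow is public. The computation is written in the real-valued inputs, and the program checks it only through the probability of not halting.

We borrow several ideas. Comparing a simulating branch with a reference branch, and repeating a successful simulation to amplify their ratio, comes from [7]. Penalizing local errors while giving a tiny reward for halting is familiar from undecidability results for ground state energies [3]. Our test for equality of words follows Rote [11]. We realize polynomials as probabilities using von Neumann's fair coins [13], in an elementary Bernoulli factory [9]. The main new work is to make two branches tie exactly, and to prove privacy for their mixture, when an adversary chooses every input and the program has no input-independent comparisons.

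## 2 Our Model and Results

A **$k$-variable program** has a finite control graph, real variables $x_1,\dots,x_k$, and a parameter $\varepsilon>0$. Each location has a rational **rate** $d>0$. There the program reads an input $a$ and forms $z_j=a+\eta_j$ for $j=1,\dots,k$. The $\eta_j$ are independent Laplace variables with density $\frac{d\varepsilon}{2}e^{-d\varepsilon|\eta|}$.

The outgoing transitions have mutually exclusive **guards**, which are Boolean formulas in the comparisons $z_j\ge x_j$. A transition outputs a symbol and performs $x_j:=z_j$ for each $j$ in some set. Variables are assigned before they are consulted. We write $z\ge x$ or $z<x$ for the comparison of a variable $x$ with *its own* noisy copy of the current input.

The extended abstract [8] describes its multivariable model informally. The definition above is our formalization, with simultaneous assignments as in [6].

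A **stopping program** executes a fixed sequence of steps and then repeats a fixed loop body, until it halts or the input ends. Each step has one guard. If the guard holds, the step **passes** and outputs $\bot$. Otherwise it outputs $\top$ and the program halts. Stopping programs are output-distinct.

Two inputs are **adjacent** if they have the same length and differ by at most $1$ in every coordinate. A program is $\xi$-DP if the probabilities of each output on adjacent inputs differ by a factor of at most $e^\xi$. Following [5], it is **private** if there is a $C$ such that it is $C\varepsilon$-DP for every $\varepsilon>0$.

A **shift coupling** for inputs $a,a'$ and an output $o$ is a fixed vector which, added to the noise, turns almost every run producing $o$ on $a$ into a run producing $o$ on $a'$. Its **cost** is the sum of $d\varepsilon\,|\text{shift}|$ over all noise values. The cost bounds the logarithm of the ratio of the two probabilities.

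A single disjunction already defeats these couplings.

**Proposition 2.1.** *There is a private two-variable stopping program for which shift couplings have unbounded cost. It assigns at most one variable per step, and each nontrivial guard is a comparison or a disjunction of two comparisons.*

The two-variable completeness theorem of [8] also permits *cross couplings*, described there as applying to guards that are tautologies or contradictions. The loop in our example has no such guard, so the example appears to be in tension with that theorem. Since [8] does not define cross couplings formally, we claim only Proposition 2.1.

One might hope to restore completeness by adding further kinds of coupling. Our main theorem rules this out.

**Theorem 2.2.** *There are constants $k$ and $C_0$, and an algorithm that maps each Turing machine $M$ to a $k$-variable stopping program $P_M$ with rates in $\{1/10,1,2\}$, such that the following hold.*

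*(a) If $M$ does not halt on the empty tape, then $P_M$ is $C_0\varepsilon$-DP for every $\varepsilon>0$.*

*(b) If $M$ halts, then for every $\varepsilon>0$ there is a $c>0$ such that, for all large $T$, the probabilities of passing all steps on some two adjacent inputs of length $6T+8$ differ by a factor of at least $e^{cT}$.*

**Corollary 2.3.** *For this $k$, privacy of $k$-variable stopping programs is undecidable. Every algorithm that accepts only private programs fails to accept some private $k$-variable stopping program. Both statements remain true if we fix $\varepsilon$ and ask only for $\xi$-DP with some finite $\xi$, or for $\rho$-zero-concentrated DP [4] with some finite $\rho$.*

In particular, the conjecture of [8] is false in the model above for every sound privacy constraint system whose satisfiability is decidable or semidecidable.

We outline the construction. Each guard of $P_M$ is a disjunction of two **modes**. The **mask** mode is a variant of SVT and has a shift coupling. The **test** mode checks that the inputs describe computations of $M$, and is not private by itself. A **latch** makes it unlikely that the mode changes during a run, and the output does not name the mode.

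We calibrate the two modes so that their probabilities decay at the same exponential rate along a correct computation. If $M$ does not halt, the mask dominates every output by a polynomial factor, which is enough for privacy. If $M$ halts, each repetition of its computation gives the test mode a small gain, and eventually the test mode dominates.

Several questions remain. We have not tried to minimize $k$. We do not know whether undecidability persists with one assignment per step, with guards that mention each variable once, or with noise shared between variables. Our results do not address $(\varepsilon,\delta)$-DP.

**Conventions.** Running a program with parameter $\varepsilon$ on $a$ is the same as running it with parameter $1$ on $\varepsilon a$. We therefore set $\varepsilon=1$. Privacy then means that the logarithm of each output probability is $C$-Lipschitz in the $\ell_\infty$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $s^+=\max(s,0)$ and $\kappa=1/10$.

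For independent Laplace variables $\eta,\eta'$ and $s\ge0$,

$$\Pr[\eta-\eta'\ge s]=\begin{cases}\frac23e^{-s}-\frac16e^{-2s}&\text{for rates }1\text{ and }2,\\[2pt] \frac14(2+ds)e^{-ds}&\text{for equal rates }d.\end{cases}\tag{1}$$

If one rate is $\kappa$ and the other is at least $1$, this probability is at most $Ce^{-\kappa s}$.

## 3 A Private Program without Cheap Shift Couplings

*Proof of Proposition 2.1.* The program stores its first noisy input in $x$, at rate $1$. It then repeats two steps.

1. At rate $2$, read $a$, require $z<x$, and assign $y$.
2. At rate $1$, read $b$ and require $(z<x)\vee(z<y)$.

Let $F_d$ be the Laplace distribution function of rate $d$. Put $F=F_1(x-b)$, and let $p=p(b-a)$ be the probability that $z\ge y$ in step 2. Given $x$, an iteration passes with probability

$$q(x,a,b)=F_2(x-a)\,S,\qquad S=1-p+Fp.$$

Define the nonnegative quantities

$$u=\frac{F_2'(x-a)}{F_2(x-a)},\qquad v=\frac{F_1'(x-b)\,p}{S},\qquad w=\frac{(1-F)\,p'}{S}.$$

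Then $\partial_x\ln q=u+v$ and $|\partial_a\ln q|+|\partial_b\ln q|\le u+v+2w$.

The inequality $F_1'\le\min(F_1,1-F_1)$ is preserved by convolution, so $p'\le\min(p,1-p)$. In particular $w\le1$. We claim that $w\le4(u+v)$.

- If $x\ge b$, then $1-F=F_1'(x-b)$, so $w\le v$.
- If $x\le a$, then $u=2$.
- If $a<x<b$, then $F_1'(x-b)=F$ and $p\ge\frac12$. By (1), $Fp\ge\frac14e^{-(b-a)}\ge\frac38(1-p)$. Hence $v\ge3/11$.

It follows that $q(x+9\delta,a',b')\ge q(x,a,b)$ whenever $|a-a'|,|b-b'|\le\delta$.

The probability of an output is an integral over $x$. The integrand is the product of the density of $x$, one factor $q$ for each passed iteration, and a factor for at most two remaining steps. Move the inputs by at most $\delta$ and replace $x$ by $x+9\delta$. No factor $q$ decreases, and the other two factors change by at most $e^{C\delta}$. So the program is private.

Now consider the output in which $n$ iterations pass. Lower every $a$ by $1$ and raise every $b$ by $1$. In any given iteration, it has positive probability that the first disjunct fails by a wide margin and the second holds by an arbitrarily small margin. A shift coupling therefore cannot raise the copy of $b$ relative to $y$. This costs at least $2$ per iteration. ∎

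## 4 From Halting to Polynomial Sums

We use the standard reduction to the modified Post correspondence problem, applied to a universal machine [12, proof of Theorem 5.15]. Only the first pair of words depends on the input. This gives fixed nonerasing morphisms $f,g:\Sigma^*\to\Gamma^*$ and a computable map $M\mapsto w\in\Gamma^*$, with $|w|\ge2$, such that

$$M\text{ halts}\iff f(u)=w\,g(u)\text{ for some }u\in\Sigma^*.$$

The next lemma turns this into a statement about real sequences that tolerates errors. Let $Q=[-2,2]^4$, with the Euclidean norm.

**Lemma 4.1.** *There are a constant $K\ge1$ and a finite set of rational polynomials on $Q\times Q$ with the following property. From $M$ one can compute a sequence $\Phi_1,\Phi_2,\dots$ of members of the set, with period $|w|$, such that:*

*(a) If $M$ does not halt, then for all $n$ and all $v_t,\tilde v_t\in Q$,*

$$\sum_{t=1}^n\Big(\Phi_t(\tilde v_{t-1},v_t)+K\|\tilde v_{t-1}-v_{t-1}\|^2\Big)\ge-K.$$

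*(b) If $M$ halts, there are $v_0,v_1,\ldots\in[0,1]^4$ for which the sequence $\Phi_t(v_{t-1},v_t)$ is periodic, nonpositive and not identically zero.*

*Proof.* **Moves.** Let $\Gamma=\{1,\dots,\beta-1\}$. Give the empty word the code $0$, and set $\langle u\gamma\rangle=(\langle u\rangle+\gamma)/\beta$ for $\gamma\in\Gamma$. Distinct words of length at most $j$ have codes at least $\beta^{-j}$ apart. Let $m$ bound the lengths of $f(i)$ and $g(i)$ for $i\in\Sigma$.

There are three phases: idle, loading and running. A **move** $\mu$ leads from one phase to another and applies an affine map $A_\mu$ to a point $p\in\mathbb R^3$.

- **Load $\gamma$**, for $\gamma\in\Gamma$, maps $p$ to $(0,(p_2+\gamma)/\beta,\beta^{-m}p_3)$. It has three variants: first (idle to loading), middle (loading to loading), and last (loading to running).
- **Append $i$**, for $i\in\Sigma$, leads from running to running. It maps $p$ to
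$$\big(\beta^{-|f(i)|}p_1+\langle f(i)\rangle,\ \beta^{-|g(i)|}p_2+\langle g(i)\rangle,\ \beta^{-m}p_3\big).$$
- **Check** (running to idle) and **wait** (idle to idle) map every point to $(0,0,1)$.

Each $A_\mu$ is $\frac12$-Lipschitz and preserves $[0,1]^3$.

At time $t\equiv i\pmod{|w|}$, with $1\le i\le|w|$, only one load move is **available**. It loads $w_i$, and its variant is first if $i=1$, last if $i=|w|$, and middle otherwise. All moves other than loads are always available.

Thus a sequence of available moves that leaves the idle phase at $(0,0,1)$ must load $w$ and then append some word $u$. After $j$ such moves it reaches

$$p^*=\big(\langle f(u)\rangle,\ \langle w\,g(u)\rangle,\ \beta^{-mj}\big).$$

Both words have length at most $mj$. If $M$ does not halt, they differ, so

$$|p_1^*-p_2^*|\ge p_3^*.\tag{2}$$

**Polynomials.** Give the moves distinct rational names $\theta_\mu\in[0,1]$, and write points of $Q$ as $v=(\theta,p)$. Call $(\mu,\mu')$ **legal at $t$** if $\mu'$ is available at $t$ and starts in the phase where $\mu$ ends. Put

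$$E_{\mu,\mu'}(v,v')=(\theta-\theta_\mu)^2+(\theta'-\theta_{\mu'})^2+\|p'-A_{\mu'}p\|^2.$$

Let $\Psi_t$ be the product of $E_{\mu,\mu'}$ over the pairs legal at $t$. The names are separated, so all factors except the smallest are at least $c$. Hence $\Psi_t\ge c\min E_{\mu,\mu'}$.

Let $\chi$ be the square of the Lagrange polynomial that equals $1$ at $\theta_{\rm check}$ and $0$ at the other names. Define

$$R(p)=p_3^2-2(p_1-p_2)^2,\qquad \Phi_t(v,v')=K\Psi_t(v,v')-\chi(\theta')R(p).$$

The integer $K$ is chosen below. Only finitely many polynomials arise over all $M$ and $t$.

**Part (b).** Start at $(\theta_{\rm wait},0,0,1)$. Load $w$, append a solution $u$, check, wait until loading can begin again, and repeat. Let $v_t$ record the name of move $t$ and the resulting point. Then $\Psi_t=0$ throughout. So $\Phi_t=0$, except at checks, where $\Phi_t=-(p_3^*)^2<0$.

**Part (a).** Write $v_t=(\theta_t,p_t)$ and $\tilde v_t=(\tilde\theta_t,\tilde p_t)$. Let $(\mu_t,\mu_t')$ be a legal pair minimizing $E_{\mu,\mu'}(\tilde v_{t-1},v_t)$, and put

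$$\delta_t^2=E_{\mu_t,\mu_t'}(\tilde v_{t-1},v_t)+\|\tilde v_{t-1}-v_{t-1}\|^2.$$

It suffices to prove, with $C$ independent of $K$, that

$$\sum_t\chi(\theta_t)R(\tilde p_{t-1})\le C\Big(1+\sum_t\delta_t^2\Big).\tag{3}$$

Indeed, the remaining terms in (a) sum to at least $cK\sum_t\delta_t^2$, so a large constant $K$ then works.

If $\mu_t'$ is not a check, then $\chi$ has a double zero at its name. The $t$-th term of (3) is then at most $C\delta_t^2$.

Suppose $\mu_t'$ is a check. Let $t_0<t$ be the last time at which $\mu'_{t_0}$ is a check or a wait. At most one check has no such $t_0$, and it contributes at most $C$. Each time lies in at most two of the intervals $[t_0,t]$. It is therefore enough to bound the $t$-th term by $C\sum_{j=t_0}^t\delta_j^2$.

This is immediate if some $\delta_j$ in the interval is at least a quarter of the least distance between names. Otherwise the triangle inequality gives $\mu_j=\mu'_{j-1}$ for $t_0<j\le t$. The moves strictly between $t_0$ and $t$ then load $w$ and append some word $u$.

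Let $p_j^*$ be their exact trajectory from $p_{t_0}^*=(0,0,1)$. We have $\|p_{t_0}-p^*_{t_0}\|\le\delta_{t_0}$ and

$$\|p_j-p_j^*\|\le\tfrac32\delta_j+\tfrac12\|p_{j-1}-p^*_{j-1}\|.$$

By Cauchy–Schwarz, $\zeta=\|\tilde p_{t-1}-p^*_{t-1}\|$ satisfies $\zeta^2\le C\sum_{j=t_0}^t\delta_j^2$. By (2), the point $p=\tilde p_{t-1}$ satisfies $|p_3|\le|p_1-p_2|+3\zeta$. Hence $R(p)\le18\zeta^2$. Since $0\le\chi\le C$ on $[-2,2]$, this proves (3). ∎

## 5 Constructing the Program

The program $P_M$ first reads two inputs $A$ and $B$, at rate $\kappa$. It then executes rounds $t=0,1,2,\dots$. In round $t$ it reads, in order:

- a **clock** $c_t$;
- four **data** inputs $s_{t,1},\dots,s_{t,4}$;
- a **probe** $\pi_t$.

Odd-numbered clocks are read at rate $2$, and all other inputs in the rounds at rate $1$. The **guarded steps** are the clock steps and the probe steps with $t\ge1$. All other steps have guard true.

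### 5.1 Two tests

The program stores a constant number of noisy copies of each input of a round in **scratch variables**. Each stored copy is consulted at most once, at a later step of the same round or the next. Two pools of scratch variables, used in alternate rounds, suffice. All comparisons with scratch variables are mutually independent.

Let $H$ be the distribution function of the difference of two independent rate-$1$ Laplace variables. Comparing the probe $\pi_t$ with a stored copy of a rate-$1$ input $s$ gives a bit with mean $H(\pi_t-s)$. Define

$$v_t=\big(4H(\pi_t-s_{t,i})-2\big)_{i\le4},\qquad \tilde v_{t-1}=\big(4H(\pi_t-s_{t-1,i})-2\big)_{i\le4},$$

$$\rho_t=2H(\pi_t-\pi_{t-1})-1.$$

The density $H'$ is symmetric and unimodal, so $|H(s+h)-H(s)|\le|2H(h)-1|$ for all $s,h$. Therefore

$$\|\tilde v_{t-1}-v_{t-1}\|^2\le64\rho_t^2.\tag{4}$$

Regard $\Phi_t(\tilde v_{t-1},v_t)$ as a polynomial in the eight bit means. Fix a positive integer $K_0$ that clears the denominators of all these finitely many polynomials. Then fix $N\ge64$ so large that:

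- each $-K_0\Phi_t$ is a sum of at most $2^{N-1}$ monomials with coefficients $\pm1$, repetitions allowed;
- $\tau:=K_02^{1-N}\le1/K$.

In particular, $|\tau\Phi_t|\le1$ on $Q\times Q$.

The **data test** at the probe step of round $t\ge1$ is the following Boolean function of comparisons.

1. Take $N$ pairs of bits by comparing with copies of $\pi_{t-1}$. Fail unless the two bits differ in every pair. Conditioned on this, the first bits of the pairs are $N$ independent fair coins.
2. Use $N-1$ coins to select one of $2^{N-1}$ slots. The slots hold the signed monomials of $-K_0\Phi_t$, and the remaining slots are empty.
3. Evaluate the selected monomial as a conjunction of distinct bits with the appropriate means. If it is true, pass exactly when its sign is positive. If it is false or the slot is empty, pass according to the last coin.

This test passes with probability

$$W_t=2^{-N-1}(1-\rho_t^2)^N\big(1-\tau\Phi_t(\tilde v_{t-1},v_t)\big).\tag{5}$$

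If $M$ does not halt, then (4), Lemma 4.1(a) and $N\ge64K\tau$ give, for every input and every $j$,

$$\prod_{t=1}^j2^{N+1}W_t\le\exp\Big(-\tau\sum_{t=1}^j\big(64K\rho_t^2+\Phi_t\big)\Big)\le e.\tag{6}$$

The **clock test** in round $t\ge1$ compares $c_t$ with $3\cdot2^N$ stored copies of $c_{t-1}$. It passes if at least one comparison finds the new copy below the stored one. Let $V_t$ be its probability of passing, and put $\sigma=c_t-c_{t-1}$. The two rates are $1$ and $2$, so (1) gives

$$V_t\le2^{N+1}e^{-\sigma^+},\qquad \lim_{\sigma\to\infty}e^\sigma V_t=2^{N+1}.\tag{7}$$

The factors $2^{N+1}$ and $2^{-N-1}$ in (7) and (5) cancel. This is the exact calibration that we need.

### 5.2 The guards

The remaining variables are assigned once and never changed.

| Group | Assigned from $A$ | Assigned from $B$ | Assigned from $c_0$ |
|---|---|---|---|
| Latch | 500 pairs $(x,y)$ | 500 pairs $(x,y)$ | |
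| Mask | $\ell_1,\dots,\ell_9$, lo | $r_1,\dots,r_9$, hi | top |
| Test | 22 fences, 9 tolls | 22 fences, 9 tolls | |

At a guarded step, a latch pair **reads mask** if $(z<x)\wedge(z\ge y)$. It **reads test** if $(z\ge x)\wedge(z<y)$. Otherwise its reading is **invalid**.

The **mask condition** is

$$(z\ge\mathrm{lo})\wedge(z<\mathrm{hi})\wedge\bigwedge_{j=1}^9\big((z<\ell_j)\vee(z\ge r_j)\big).$$

At clock steps with $t\ge1$, it also requires $z<\mathrm{top}$. We call $(\ell_j,r_j)$ a **window**.

The **test condition** requires $z\ge x$ for each fence $x$ assigned from $A$, and $z<x$ for each fence $x$ assigned from $B$. It has one further requirement, depending on the step.

- At $c_0$, it requires $z<x$ for each toll assigned from $A$, and $z\ge x$ for each toll assigned from $B$.
- At later clocks, it requires the clock test to pass.
- At probes, it requires the data test to pass.

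The guard of a guarded step is

$$(\text{all pairs read mask}\wedge\text{mask condition})\ \vee\ (\text{all pairs read test}\wedge\text{test condition}).$$

After round $0$, the steps repeat every $2|w|$ rounds. So $P_M$ is a stopping program computable from $M$, and its number $k$ of variables does not depend on $M$.

The latch readings, the mask conditions and the test conditions use disjoint sets of noise values. These three families are therefore independent.

## 6 Analyzing the Program

### 6.1 The latch

**Lemma 6.1.** *Let a latch pair be assigned from an input $O$ at rate $\kappa$, and read at inputs $a_1,\dots,a_n$, where $n\ge1$. Suppose the reading rates lie in $\{1,2\}$ and at least half of them equal $1$. Let $D$ be the diameter of $\{O,a_1,\dots,a_n\}$, and let $m$ be the probability that all readings are mask.*

*(a) The probability that all readings are test is also $m$, and $m\ge c\,e^{-\kappa D}n^{-2\kappa}$.*

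*(b) Given that all readings are mask, one further reading at any input is not test with probability at least $1/4$.*

*(c) The probability that all readings are valid and both kinds occur is at most $Cm\,(ne^D)^{-1/100}$.*

*Proof.* Exchanging $x$ with $y$ exchanges the two readings and preserves the distribution. For the lower bound on $m$, put $\Lambda=\ln(4n)$. Require $x$ to lie at least $\Lambda$ above all of $O,a_1,\dots,a_n$, and $y$ at least $\Lambda$ below all of them. With probability at least $1/2$, all $2n$ reading noises are smaller than $\Lambda$ in absolute value. This gives (a).

Given $x,y$, the readings are independent. Let $\alpha_i$ and $\alpha_i'$ be the probabilities of mask and test at $a_i$. For a Laplace distribution function $F$ of rate $d$, the derivative of $\ln(F/(1-F))$ is at least $d$. Consequently

$$\alpha_i'\le e^{-(x-y)}\alpha_i\qquad\text{whenever }x\ge y.\tag{8}$$

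By (8) and symmetry, $x\ge y$ has conditional probability at least $1/2$ given $n$ mask readings. When $x\ge y$, a test reading has probability at most $1/2$. This proves (b).

For (c), put $\gamma=\frac32\ln n+D/100$. If $x-y\ge\gamma$, then (8) bounds the conditional probability of the event by

$$\prod_i(\alpha_i+\alpha_i')-\prod_i\alpha_i\le\big((1+e^{-\gamma})^n-1\big)\prod_i\alpha_i\le2ne^{-\gamma}\prod_i\alpha_i.$$

By symmetry, the case $|x-y|\ge\gamma$ contributes at most $4n^{-1/2}e^{-D/100}m$.

It remains to bound the probability $\nu$ that $|x-y|<\gamma$ and all readings are valid.

*Suppose $D<20\ln n$.* Given $|x-y|<\gamma$, each rate-$1$ reading is invalid with probability at least $\frac14e^{-\gamma/2}\ge\frac14n^{-0.85}$. For example, if $a_i\ge(x+y)/2$, both comparisons return $\ge$ with at least this probability. So $\nu\le\exp(-n^{0.15}/8)$. This suffices, because $m\ge cn^{-2.2}$ and $ne^D\le n^{21}$.

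*Suppose $D\ge20\ln n$.* Let $J$ be the interval between $x$ and $y$. A valid reading forces the distance from $a_i$ to $J$ to be at most the larger absolute value of its two noises. The distance from $O$ to $J$ is at most $\min(|x-O|,|y-O|)$, which is exponential with rate $2\kappa$.

Apply these bounds to the two points that realize $D$. On the event in question, $D-\gamma$ is at most a sum of two independent variables with bounded exponential moments of order $0.15$. Markov's inequality gives $\nu\le Ce^{-0.15(D-\gamma)}$. By (a),

$$\nu/m\le C\exp(-0.0485D+0.425\ln n)\le C(ne^D)^{-1/100}.\qquad∎$$

### 6.2 Decomposing an output

Fix an input and a possible output $o$. The output says that the first $n$ guarded steps pass, and possibly that the next one fails. Assume $n\ge1$.

Partition the event of producing $o$ into three events. In $\mathsf{Mask}$, all $n$ steps pass by the first disjunct. In $\mathsf{Test}$, all pass by the second. In $\mathsf{Mixed}$, both disjuncts occur.

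Let $L$ be the probability that all 1000 latch pairs read mask at all $n$ steps. Let $I$ be the convex hull of $A$, $B$ and the inputs of these steps, and let $D$ be its length. With $a$ ranging over those $n$ inputs and $c_t$ over the clocks among them, put

$$X=\max_t(c_t-c_0),\qquad Y=\max_a\max(A-a,\ a-B,\ 0),\qquad Z=(B-A)^++2Y.$$

We need three elementary facts:

$$|y-A|+|y-B|\le Z\ \ (y\in I),\qquad X\le D\le Z\le3D,\qquad \max I-B,\ A-\min I\le2Y.\tag{9}$$

For the first, consider one of the inputs $a$. If $A\le B$, then $|a-A|+|a-B|=B-A+2\operatorname{dist}(a,[A,B])\le Z$. If $B<A$, both terms are at most $Y$. The function $|y-A|+|y-B|$ is convex and is minimized at $A$ and at $B$, so the bound extends to $I$.

The triangle inequality now gives $D\le Z$. The other inequalities follow from the definitions and from $A-B=(A-a)+(a-B)\le2Y$.

**Lemma 6.2.** *With the products taken over the tests at the $n$ passed steps,*

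$$\Pr[\mathsf{Test}]\le CL\,e^{-9\kappa Z-4\kappa Y}\prod V_t\prod W_t,\qquad \Pr[\mathsf{Mixed}]\le CL\,n^{-10}e^{-5D}.$$

*Proof.* By Lemma 6.1(a), all latch readings are test with probability $L$. The tolls pass with probability at most

$$Ce^{-9\kappa((c_0-A)^++(B-c_0)^+)}\le Ce^{-9\kappa(B-A)^+}.$$

At a step attaining $Y$, the fences pass with probability at most $Ce^{-22\kappa Y}$. Multiplying the independent factors gives the first bound.

In $\mathsf{Mixed}$, every latch pair has only valid readings, and has both kinds. At least half of any initial segment of guarded steps have rate $1$, so Lemma 6.1(c) applies to each pair. Let $D_A$ and $D_B$ be the diameters in that lemma for $O=A$ and $O=B$. The pairs are independent, so

$$\Pr[\mathsf{Mixed}]\le CL\,(ne^{D_A})^{-5}(ne^{D_B})^{-5}.$$

Finally, $D\le D_A+D_B$. ∎

The next lemma shows that the mask can imitate every output, including a failure at an arbitrary input.

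**Lemma 6.3.** $\Pr[\mathsf{Mask}]\ge cL\,n^{-7}(1+Z)^8e^{-9\kappa Z-4\kappa Y-X}$.

*Proof.* Put $\Lambda=\ln(42n)$. The mask conditions at the $n$ steps use at most $21n$ reading noises. With probability at least $1/2$, all are smaller than $\Lambda$ in absolute value.

If $o$ ends in a failure, let $a^*$ be the input of the failing step and let $y$ be the point of $I$ nearest to $a^*$. Otherwise choose any $y\in I$. Impose the following independent requirements.

| Requirement | Probability at least |
|---|---|
| $\mathrm{top}\ge c_0+X+\Lambda$ | $c\,e^{-X}n^{-1}$ |
| $\mathrm{hi}-\max I\in[\Lambda,\Lambda+1]$ | $c\,e^{-2\kappa Y}n^{-\kappa}$ |
| $\min I-\mathrm{lo}\in[\Lambda,\Lambda+1]$ | $c\,e^{-2\kappa Y}n^{-\kappa}$ |
| $\ell_1-y\in[\Lambda,\Lambda+1]$ and $y-r_1\in[\Lambda,\Lambda+1]$ | $c\,e^{-\kappa Z}n^{-2\kappa}$ |
| $\ell_j-r_j\ge2\Lambda$, for each $j=2,\dots,9$ | $c\,(1+Z)e^{-\kappa Z}n^{-2\kappa}$ each |

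The first four bounds follow from (9) and the Laplace density. The last follows from (1) with $s=Z+2\Lambda$, since $B-A\le Z$.

Under these requirements, all $n$ mask conditions hold. In particular, no window can be violated, since that would require two reading noises to differ by more than $\ell_j-r_j\ge2\Lambda$.

Suppose the next step must fail. If $a^*\in I$, then $a^*=y$, and the first window is violated when its two reading noises exceed $\Lambda+1$ in the appropriate directions. If $a^*\notin I$, one such noise violates the comparison with lo or hi. The rate is at most $2$, so in either case the mask condition fails with probability at least $cn^{-4}$.

Independently, with probability at least $L/4$, the latch reads mask at the first $n$ steps and its first pair does not read test at the next. This is Lemma 6.1(b). Both disjuncts of the guard then fail.

The total exponent of $1/n$ is $1+20\kappa+4=7$. ∎

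**Lemma 6.4.** *Fix $o$, and change every input by at most $\delta$. Then $\Pr[\mathsf{Mask}]$ and $L$ change by factors of at most $e^{C\delta}$. The probabilities of $\mathsf{Test}$, of $\mathsf{Mixed}$ and of $o$ change by factors of at most $e^{Cn\delta}$.*

*Proof.* Each event depends on at most $Cn$ noisy copies, and the density of each copy changes by a factor of at most $e^{2\delta}$. This gives the second statement.

For the first, we use the usual shift coupling for SVT [2]. Shift the noise of the latch variables $x$, and of $\ell_j$, hi and top, so that their values rise by $\delta$. Shift the noise of the latch variables $y$, and of $r_j$ and lo, so that their values fall by $\delta$. Leave all other noise before the failing step unchanged. Every true comparison in the first disjunct of a guard stays true.

Every stored value has now moved by a deterministic amount of at most $\delta$. If there is a failing step, shift its $k$ noises so that all its comparisons keep their outcomes. In total we shift at most $2k$ noises, each by at most $2\delta$ and at rate at most $2$. The cost is at most $8k\delta$.

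Restricting this coupling to the latch handles $L$. Exchanging the two inputs gives the reverse bounds. ∎

### 6.3 If the machine does not halt

*Proof of Theorem 2.2(a).* An output with $n=0$ depends on at most three steps, so the logarithm of its probability is $C$-Lipschitz. Let $n\ge1$.

Suppose that the passed steps include $j$ clock tests and $j'$ data tests. Then $j-1\le j'\le j$ and $n=1+j+j'$. By (7) and (6),

$$\prod V_t\le\min\big(1,\ 2^{(N+1)j}e^{-X}\big),\qquad \prod W_t\le e\cdot2^{-(N+1)j'}.$$

Hence $\prod V_t\prod W_t\le Ce^{-\max(X,n)}$. Lemmas 6.2 and 6.3 give

$$\frac{\Pr[\mathsf{Test}]}{\Pr[\mathsf{Mask}]}\le Cn^7(1+Z)^{-8}e^{-(n-X)^+}\le\frac Cn.$$

For the last inequality, use $Z\ge X$ when $X\ge n/2$, and use the exponential factor otherwise.

By (9) and $Y\le D$, we have $9\kappa Z+4\kappa Y+X\le5D$. The same two lemmas therefore give $\Pr[\mathsf{Mixed}]\le Cn^{-3}\Pr[\mathsf{Mask}]$.

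As functions of the input $a$, write $G(a)=\Pr[\mathsf{Mask}]$ and $U(a)=\Pr[\mathsf{Test}\cup\mathsf{Mixed}]$. We have shown that $U(a)\le CG(a)/n$ for every $a$. If $\|a-a'\|_\infty=\delta\le1/n$, Lemma 6.4 yields

$$G(a')+U(a')\le(1+C\delta)G(a)+(1+Cn\delta)U(a)\le(1+C'\delta)\big(G(a)+U(a)\big),$$

where $C'$ is absolute. Subdividing the segment between any two inputs shows that $\ln(G+U)$ is $C'$-Lipschitz. No constant depends on $M$, on $o$ or on the input length. ∎

### 6.4 If the machine halts

*Proof of Theorem 2.2(b).* Consider rounds $0,\dots,T$ and the output $o$ in which all steps pass. The input length is $6T+8$, and $n=2T+1$.

**An input that favors the test.** For a constant $\sigma>0$ chosen below, let $a$ be the input with

$$A=0,\qquad B=T\sigma,\qquad c_t=t\sigma,\qquad \pi_t=0.$$

Choose the data so that $v_t$ is the sequence from Lemma 4.1(b). This is possible because $H$ maps $\mathbb R$ onto $(0,1)$.

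Then $\rho_t=0$ and $\tilde v_{t-1}=v_{t-1}$. By (5), there is a $\lambda>0$, depending only on $M$, such that $\prod_t2^{N+1}W_t\ge e^{2\lambda T}$ for all large $T$. By (7), we can fix $\sigma$ so that $V_t\ge2^{N+1}e^{-\sigma-\lambda}$. Thus

$$\prod V_t\prod W_t\ge e^{-B+\lambda T}.$$

The tolls pass with probability at least $ce^{-9\kappa B}$. All guarded inputs lie in $[0,B]$. Requiring each fence to lie at least $\ln(88n)$ outside this interval, on its own side, shows that the fences pass at all steps with probability at least $cn^{-C}$. Therefore

$$\Pr\nolimits_a[o]\ge L(a)\,e^{-1.9B+\lambda T-o(T)}.\tag{10}$$

**A nearby input that does not.** Obtain $a'$ from $a$ by setting $\pi_t=\Delta$ for odd $t$. Here $\Delta$ is a constant large enough that $(1-\rho_t^2)^N\le1/2$. Since $|\tau\Phi_t|\le1$, we now have $2^{N+1}W_t\le1$.

On $a'$ we have $Z\ge D\ge B$. Lemma 6.2 and (7) give

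$$\Pr\nolimits_{a'}[\mathsf{Test}\cup\mathsf{Mixed}]\le CL(a')\,e^{-1.9B}.$$

It remains to bound $\mathsf{Mask}$. By (1), the last clock passes its comparison with top with probability at most $e^{-B+o(T)}$.

Fix a window and put $S=|\ell_j|+|r_j-B|$. If $B-S>\sigma$, then $[\ell_j,r_j]\cap[0,B]$ has length at least $B-S$. Some clock then lies inside the window, at distance at least $(B-S-\sigma)/2$ from both ends. At that clock, the window's clause holds with conditional probability at most $e^{-(B-S-\sigma)/2}$.

So for every $0<\theta<\kappa$ and all $\ell_j,r_j$, the conditional probability that the clause holds at all steps is at most $e^{-\theta(B-S-\sigma)}$. The expectation of $e^{\theta S}$ is finite and independent of $T$. Since $\theta<\kappa$ is arbitrary, each window passes with probability at most $e^{-\kappa B+o(T)}$.

The nine windows, top and the latch are independent. Adding the three events gives

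$$\Pr\nolimits_{a'}[o]\le L(a')\,e^{-1.9B+o(T)}.\tag{11}$$

**Comparing the two.** By Lemma 6.4, $L(a')\le e^{C\Delta}L(a)$. So (10) and (11) give $\Pr_a[o]/\Pr_{a'}[o]\ge e^{\lambda T-o(T)}$.

For a given $\varepsilon$, the inputs $a/\varepsilon$ and $a'/\varepsilon$ are joined by a chain of $\lceil\Delta/\varepsilon\rceil$ adjacent pairs along a segment. For large $T$, one of these pairs has log-ratio at least $\lambda T/(2\lceil\Delta/\varepsilon\rceil)$. ∎

### 6.5 Consequences for proof systems

*Proof of Corollary 2.3.* By Theorem 2.2, $P_M$ is private exactly when $M$ does not halt. The same equivalence holds for finite privacy loss at any fixed $\varepsilon$. The nonhalting machines are not recursively enumerable, which gives both assertions for these two notions.

A mechanism is $\rho$-zero-concentrated DP if, on adjacent inputs, the Rényi divergence of every order $\alpha>1$ is at most $\rho\alpha$. Every $\xi$-DP mechanism has this property with $\rho=\xi^2/2$ [4]. This covers the nonhalting case.

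Suppose $M$ halts. By (10) and Lemmas 6.1(a) and 6.4, the output $o$ has probability at least $e^{-bT}$ along the whole chain above, for some $b$ independent of $T$. For the adjacent pair with log-ratio at least $cT$, the contribution of $o$ alone makes the Rényi divergence of order $\alpha$ at least

$$cT-\frac{bT}{\alpha-1}.$$

For fixed $\alpha>1+b/c$, this is unbounded in $T$. So no finite $\rho$ works, and the same reduction applies. ∎
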